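# Learning a Hidden Graph with Almost No Wasted Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of edge-detecting queries needed to learn a hidden graph with $n$ vertices and $m$ edges. With $N=\binom n2$, counting gives the lower bound $\log\binom Nm$. Shih [12] learns such a graph with $(2\log n+9)m$ queries, and Chang, Fu and Shih [4] with $m\log n+10m+3n$ queries. Johann [10] uses $m\log(N/m)+O(m)$ queries, which still exceeds the lower bound by a constant per edge. In this paper we give a deterministic adaptive algorithm that is not told $m$ and uses
$$\log\binom Nm+O\!\left(m(m/N)^{1/400}+\log(m+2)\right)$$
queries. The excess per edge therefore tends to zero whenever $m\to\infty$ and $m=o(n^2)$. If $n$ is large and $m\le n^{1/40}$ is known, we determine the optimal number of queries to within one.

## Chapter 1. Introduction

### 1.1. Motivation

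Suppose that some pairs in a collection of chemicals react, and that an experiment on a mixture shows only whether a reaction took place. Finding all the reacting pairs in this way is the task faced when gaps in a genome sequence are closed by multiplex PCR. Each experiment has two outcomes, so it supplies at most one bit. We ask whether experiments can be chosen so that essentially none of this information is lost.

There are two obstacles. First, a binary search wastes a fraction of a query through rounding, and there is at least one search per reacting pair. Second, a pair that has been found spoils every later mixture containing it, and working around it costs further experiments. Each obstacle seems to cost a constant number of experiments per pair. We show that both costs can be avoided.

### 1.2. Mathematical formulation

Let $G=(V,E)$ be a simple graph with a known set of $n\ge2$ vertices and an unknown set of $m$ edges, and put $N=\binom n2$. For $S\subseteq V$, the *edge-detecting query* $Q(S)$ returns 1 if $G[S]$ has an edge and 0 otherwise. Our algorithms are deterministic and adaptive, and all bounds hold in the worst case. Logarithms have base 2.

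Several bounds are known. In 2002, Johann [10] showed that a known number $m$ of edges, hidden in any given graph with $N$ edges, can be found with $m(\lceil\log(N/m)\rceil+7)$ queries. In 2005, Hwang [9] obtained $m(\lceil\log N\rceil+4)+1$ for unknown $m$. Angluin and Chen [2] gave an $O(m\log n)$ algorithm based on merging independent sets. Shih [12] obtained $(2\log n+9)m$, and in 2014 Chang, Fu and Shih [4] obtained $m\log n+10m+3n$. Later work has concentrated on algorithms with few rounds [1, 13], and the 2026 paper [13] still quotes Johann's bound for the adaptive problem. Each of these adaptive bounds exceeds $\log\binom Nm$ by $\Omega(m)$. For Johann's bound the excess is more than $5.5m$.

In this paper we remove the linear excess. We prove the following two results.

* **Unknown $m$ (Theorem 3.2.5).** A polynomial-time algorithm learns every graph with at most $\log\binom Nm+O\big(m(m/N)^{1/400}+\log(m+2)\big)$ queries. The logarithmic term cannot be removed.
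* **Known $m\le n^{1/40}$ (Theorem 3.2.6).** For large $n$, $\big\lceil\log\binom Nm+O(n^{-1/40})\big\rceil$ queries suffice.

The case $m=1$ of the second result is equivalent to group testing with two defectives, for which Deppe and Lebedev [6] gave an asymptotically optimal algorithm.

We use several earlier ideas. Chang and Hwang [3] showed that two searches can share one rounding loss, and Algorithm C is an approximate version of their result for threshold questions. Bisecting a cumulative distribution goes back to Gilbert and Moore [8], and averaging over an unknown density comes from universal coding [11]. Our recursion follows the merging scheme of [2], with Culberson's greedy recolouring [5] added. All facts that we need are proved below.

## Chapter 2. Preliminaries

### 2.1. Notations

All constants in $O(\cdot)$ are absolute. We read $z\log(u/z)$ as 0 when $z=0$. This expression increases with $z$ for $z\le u/e$, is at most $u$, and satisfies the log-sum inequality
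$$\sum_i z_i\log\frac{u_i}{z_i}\le\Big(\sum_i z_i\Big)\log\frac{\sum_i u_i}{\sum_i z_i}.\tag{1}$$

A *first-fit colouring* takes the vertices of a graph in some order and gives each the least colour $1,2,\dots$ absent from its earlier neighbours. Every vertex then has neighbours of all smaller colours. This gives (F1) and (F2).

* (F1) Any two colour classes are joined by an edge.
* (F2) If the graph has $k$ edges, at most $k/D$ vertices have colour greater than $D$.
* (F3) If the order lists $\chi$ independent sets one after another, at most $\chi$ colours are used.

Fact (F3) holds because, by induction, the $j$th set receives only colours at most $j$.

### 2.2. Lower bound

**Theorem 2.2.1.** *An algorithm that is told $m$ needs at least $\lceil\log\binom Nm\rceil$ queries. If an algorithm learns all graphs on $V$ without being told $m$, then for every $m_0\le N$ it uses at least $\log\binom Nm+\log(m_0+1)$ queries on some graph with $m\le m_0$ edges.*

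**Proof.** Different graphs reach different leaves of the binary computation tree, which gives the first claim. For the second, let $q(m)$ be the worst case over graphs with $m$ edges. Kraft's inequality gives $\sum_{m=0}^{m_0}\binom Nm2^{-q(m)}\le1$, so some term is at most $1/(m_0+1)$. □

### 2.3. Three algorithms

The first two algorithms are wasteful, and we will apply them only to small sets of pairs. The third removes rounding losses. Calls on empty lists are always skipped.

Let $I$ be an independent set and $U$ a list of vertices outside $I$. Imagine adding the vertices of $U$ to $I$ in order, *rejecting* each one that would create an edge. Algorithm A finds the rejected vertices. It works on its own copy of $I$, which its recursive calls share. If $U$ is independent, the rejected vertices are exactly those with a neighbour in the original $I$.

**Algorithm A $(I,U)$**

1. If $Q(I\cup U)=0$, add $U$ to $I$ and return.
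2. Find the first rejected vertex by binary search on the prefixes of $U$. Add the vertices before it to $I$.
3. Split the vertices after it into two consecutive lists of length at most $|U|/2$, and process these recursively in order.

**Lemma 2.3.1.** *Let $u=|U|$ and $\kappa\ge8(1+\log u)$. If $z$ vertices are rejected, Algorithm A uses at most $1+z\log(\kappa u/z)$ queries.*

**Proof.** Exactly $z$ calls reach line 2. Let their lists have lengths $u_1,\dots,u_z$. Charge to each such call its binary search and the opening queries of its children, at most $\log u_i+3$ queries in all. The lists on one recursion level are disjoint, so $\sum u_i\le u(1+\log u)$. Now apply (1). □

**Algorithm B $(W)$**

1. Run Algorithm A $(\emptyset,W)$. Let $Z$ be the rejected set and $C_1=W\setminus Z$.
2. For each $x\in Z$, query $C_2\cup\{x\},C_3\cup\{x\},\dots$ and add $x$ to the first class with answer 0. Open a new class if there is none.
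3. For each $i\ge2$, $x\in C_i$ and $j<i$, run Algorithm A $(\{x\},C_j)$.

**Lemma 2.3.2.** *Let $w=|W|$ and $\kappa\ge8(1+\log w)$. If $G[W]$ has $h$ edges, Algorithm B learns it with at most $1+h\log(4\kappa^2w^2/h)$ queries. Moreover, $|Z|\le h$ and $W\setminus Z$ is independent.*

**Proof.** The classes are independent, so line 3 finds every edge exactly once. Each $x\in C_i$ has a neighbour in every earlier class. Hence $z=|Z|\le h$, line 2 uses at most $h$ queries, and line 3 makes at most $h$ calls. The lists in these calls have total length at most $zw$. By Lemma 2.3.1 and (1), the total is at most
$$1+z\log\frac{\kappa w}{z}+2h+h\log\frac{\kappa zw}{h}.$$
For $h>0$, replacing the coefficient $z$ by $h$ gives the claim. For $h=0$ only one query is made. □

Algorithm C searches a grid with $L\ge1$ columns for a marked cell. Let $2^{k-1}\le L<2^k$ and write $L=\sum_{j\in K}2^{k-j}$, where $1\in K\subseteq\{1,\dots,k\}$. Put $\bar K=\{1,\dots,k\}\setminus K$. Define $f(\tau)=0$ for $0\le\tau<k$, and
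$$f(\tau)=2^{\tau-k}+\sum_{j\in\bar K}f(\tau-j)+f(\tau-k)\qquad(\tau\ge k).$$
The grid has $f(\tau)$ rows. Columns are numbered from the left and rows from the bottom.

**Algorithm C $(\tau)$**

1. Cut the top $2^{\tau-k}$ rows into rectangles $\Gamma_j$ of width $2^{k-j}$, for $j\in K$. Place them from right to left as $j$ increases.
2. Cut the other rows into slabs of full width. From the bottom upward, these are $\Gamma_j$ of height $f(\tau-j)$ for increasing $j\in\bar K$, and then $\Gamma_{k+1}$ of height $f(\tau-k)$.
3. For $j=1,\dots,k$, ask whether $\Gamma_j$ contains a marked cell. Stop at the first yes.
4. After a yes at $j\in K$, search $\Gamma_j$ by repeated halving. After a yes at $j\in\bar K$, run Algorithm C $(\tau-j)$ on $\Gamma_j$. If there is no yes, run Algorithm C $(\tau-k)$ on $\Gamma_{k+1}$.

**Lemma 2.3.3.** *For all integers $L\ge1$ and $R\ge2$ there are integers $f,\tau$ with*
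$$1\le f\le4R^8,\qquad \tau\le\log(Lf)+O(R^{-2}),$$
*such that $\tau$ questions suffice for each of the following tasks on a grid with $L$ columns and $f$ rows.*

*(a) Given that at least one cell is marked, find a marked cell by asking whether rectangles contain one.*

*(b) Find an unknown cell $(u,v)$ by questions of the form "is $u\le a$ or $v\le b$?", where $a,b\ge0$.*

**Proof.** Algorithm C always enters a rectangle containing a marked cell. For $j\in K$, the sides of $\Gamma_j$ are powers of two and its area is $2^{\tau-j}$. By induction, the algorithm solves (a) with $\tau$ questions.

For (b), mark only $(u,v)$ and suppose that $\Gamma_1,\dots,\Gamma_{j-1}$ have been excluded. If $j\in K$, membership in $\Gamma_j$ is equivalent to "$u>a$ and $v>b$" for suitable $a,b$. If $j\in\bar K$, it is equivalent to "$v\le b$" for suitable $b$. Halving also uses only thresholds. So all questions have the required form.

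It remains to estimate $\Delta(\tau)=2^\tau-Lf(\tau)$. For $\tau\ge k$ we have $2^\tau=L2^{\tau-k}+\sum_{j\in\bar K}2^{\tau-j}+2^{\tau-k}$, and therefore
$$\Delta(\tau)=\sum_{j\in\bar K}\Delta(\tau-j)+\Delta(\tau-k).$$
Let $\varphi=(1+\sqrt5)/2$. The bounds $0\le\Delta(\tau)\le2^k\varphi^{\tau-k}$ hold for $\tau<k$. They follow for all $\tau$ by induction, since $1\notin\bar K$ and
$$\sum_{j=2}^k\varphi^{-j}+\varphi^{-k}\le\sum_{j\ge2}\varphi^{-j}=1.$$
Take $\tau=k+\lceil8\log R\rceil$ and $f=f(\tau)$. As $\varphi/2<2^{-1/4}$, we get $(1-R^{-2})2^\tau\le Lf\le2^\tau$, which gives both estimates. □

**Example 2.3.4.** For $L=3$ we have $f(2)=1$, $f(4)=5$ and $f(6)=21$. A $3\times21$ grid thus takes six questions, whereas separate binary searches for the column and the row take seven.

## Chapter 3. Main Result

### 3.1. Algorithms

A *host* is a set of vertex pairs of one of two kinds.

* A *clique host* consists of all pairs in a set $X$.
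* A *bipartite host* consists of all pairs between disjoint sets $X,Y$ that are known to be independent. We name the sides so that $|X|\ge|Y|\ge1$.

The *area* $M$ of a host is its number of pairs. Write $X=\{1,\dots,\ell\}$. A pair *belongs to* its larger end in a clique host, and to its end in $X$ in a bipartite host. So the number $d(x)$ of pairs belonging to $x$ is $x-1$ or $|Y|$, respectively. Put $\sigma(x)=d(1)+\dots+d(x)$.

Our basic operation, a *sweep*, determines which of the pairs belonging to some nonempty prefix $P$ of $X$ are edges. We say that it *settles* these pairs. If $\ell$ is below a sufficiently large absolute constant $\ell_0$, the sweep queries every pair and returns $P=X$. Otherwise put
$$R=\lfloor\ell^{1/40}\rfloor,\qquad\delta=R^{-2},\qquad t=\lceil16\log R\rceil .$$
Note that $R\ge M^{1/80}/2$. We use freely that $R$ is large.

A sweep is guided by a quota $\rho\le R$ and by positive nonincreasing functions $\Phi_0,\dots,\Phi_\rho$ on $\{0,\dots,M\}$ that satisfy, wherever defined,
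$$\Phi_0(0)\le1,\qquad\Phi_i(s)\le\Phi_{i-1}(s-1)-\Phi_{i-1}(s),\qquad\Phi_i(s)\le\frac{R^3}{M}\Phi_{i-1}(s).\tag{2}$$
Except in Section 3.2.3, we take
$$\rho=R,\qquad\Phi_i(s)=\sum_{\lambda=1}^{R^3}\frac1{\lambda(\lambda+1)}\Big(\frac\lambda M\Big)^i\Big(1-\frac\lambda M\Big)^s.\tag{3}$$
The coefficients sum to less than 1, and the other two conditions of (2) hold term by term.

The sweep first traps edges in short intervals of $X$. It then finds one edge for each interval, passing the rounding loss from each search to the next. All remaining edges touch the intervals, so they lie in a small set of pairs and are cheap to find.

**Algorithm 1. SWEEP**

**Step 1 (find the intervals).** Start with $I=\emptyset$ for a clique host and $I=Y$ for a bipartite host. Put $x_0=0$, and write $\sigma_i=\sigma(x_i)$. For $i=1,\dots,\rho$ do the following.

1. For $x_{i-1}<x\le\ell$ define
$$\nu(x)=(1-2\delta)\frac{d(x)\Phi_i(\sigma(x))}{\Phi_{i-1}(\sigma_{i-1})}+\frac\delta\ell,\qquad F(x)=\sum_{x_{i-1}<x'\le x}\nu(x').$$
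2. Set $J=(0,1]$. Bisect $J$ up to $t$ times, stopping if it contains no value of $F$. To bisect at the midpoint $u$, query $I\cup\{x>x_{i-1}:F(x)\le u\}$. Keep $J\cap(0,u]$ if the answer is 1, and the other half otherwise.
3. If $J$ contains no value of $F$, put $P=X$ and end Step 1. For a clique host, also add all $x>x_{i-1}$ to $I$.
4. Otherwise put $A_i=\{x:F(x)\in J\}$ and $x_i=\max A_i$. For a clique host, add to $I$ all $x$ with $x_{i-1}<x<\min A_i$. Let $I_i$ be the current $I$.

If $\rho$ intervals are found, put $P=\{1,\dots,x_\rho\}$. Let $r$ be the number of intervals and $W$ their union. If $r=0$, the sweep ends.

**Step 2 (learn $G[W]$).** Run Algorithm B $(W)$, obtaining the set $Z$. Call $A_i$ *good* if it is independent.

**Step 3 (reduce to stars).** Put $a_i=\max(|A_i|,R^{19})$. Put $L_i=\min A_i$ for a clique host and $L_i=|Y|$ for a bipartite host, so that $|I_i|\le L_i$.

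For each good $A_i$ apply Lemma 2.3.3(a) with $L=L_i$. The columns are the vertices of $I_i$, padded with empty columns. The rows are $f$ groups partitioning $A_i$, each of size at most $b_i=\lceil a_i/f\rceil$. A cell is marked if its vertex has a neighbour in its group.

This gives a vertex $y_i\in I_i$ and a group $B_i\subseteq A_i$ containing a neighbour of $y_i$. We call $(y_i,B_i)$ a *star*, and the pairs $xy_i$ with $x\in B_i$ *star pairs*.

**Step 4 (learn the other pairs between $W$ and $I$).** Give $y\in I$ the label $\min\{i:y_i=y\}$, or 0 if there is no such $i$. Give the vertices of $B_i$ the label of $y_i$, and all other vertices of $W$ the label $r+1$.

For each of the $\lceil\log(r+2)\rceil$ bit positions of the labels and each $\varepsilon\in\{0,1\}$, run Algorithm A on
$$\big(\{y\in I:\text{the bit of }y\text{ is }\varepsilon\},\ \{x\in W\setminus Z:\text{the bit of }x\text{ is }1-\varepsilon\}\big)$$
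and add the rejected vertices to $Z$.

Then, for each $x\in Z$, query its star pair if it has one, and find its other neighbours in $I$ by Algorithm A. A star is *finished* if one of its pairs has been found to be an edge.

**Step 5 (find an edge in each unfinished star).** Take these stars in order, with the lists $B_i\setminus Z$. Maintain a current list and a bound $L$ on its length. Initially these are the first list and its $b_i$.

To process the next list, with bound $b_j$, take $f$ from Lemma 2.3.3 for the current $L$. Cut the next list into $f$ groups of size at most $\lceil b_j/f\rceil$. Let $u$ be the first position in the current list, and $v$ the first group, that contains a vertex with a neighbour in $I$. Find $(u,v)$ by Lemma 2.3.3(b). The question "$u\le a$ or $v\le b$?" is asked by querying $I$ together with the first $a$ vertices and the first $b$ groups. Position $u$ gives an edge. Group $v$ becomes the current list, with bound $\lceil b_j/f\rceil$.

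Finish the last list by binary search.

**Step 6 (learn the remaining star pairs).** Run Algorithm A $(I,U)$, where $U$ consists of the vertices of $\bigcup B_i\setminus Z$ whose edge was not found in Step 5.

The next three algorithms cover all pairs of $V$ by sweeps.

**Algorithm 2. BIPARTITE $(X,Y)$**

1. Name the sides so that $|X|\ge|Y|$. Sweep this host, obtaining $P$.
2. Split $X\setminus P$ into sets $X_1,X_2$ of size at most $|X|/2$.
3. Run BIPARTITE $(X_i,Y)$ for each nonempty $X_i$.

**Algorithm 3. JOIN $(U_1,U_2)$**

Here $G[U_1]$ and $G[U_2]$ are known and carry first-fit colourings. A *block* is the bipartite host formed by one colour class from each side.

1. Run BIPARTITE on every block.
2. Choose a maximal family of edgeless blocks, no two of which share a class. Merge the two classes of each chosen block.
3. List all the resulting classes one after another, and recolour $G[U_1\cup U_2]$ by first-fit.

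**Algorithm 4. LEARN $(U)$**

1. Sweep the clique host on $U$, obtaining $P$. Colour $G[P]$ by first-fit, listing $I$ first when $|U|\ge\ell_0$. If $P=U$, return.
2. Split $U\setminus P$ into sets $U_1,U_2$ of size at most $|U|/2$. Run LEARN on each nonempty one.
3. Run JOIN $(U_1,U_2)$ and then JOIN $(P,U_1\cup U_2)$.

The complete algorithm is LEARN $(V)$. It makes no use of $m$.

### 3.2. Analysis

#### 3.2.1. One sweep

Let a sweep use $q$ queries and settle $M'$ pairs, of which $k$ are edges. Let $r'$ be the number of intervals that are not good. Designate one edge of each star as *primary*, namely an edge that finished it in Step 4 or the edge found in Step 5. The other $h=k-(r-r')$ edges are *secondary*. When $\ell<\ell_0$, put $h=0$.

**Lemma 3.2.1.** *Let $\ell\ge\ell_0$ and assume (2). The sweep correctly settles all pairs belonging to $P$. Moreover, $k\ge r$ and*
$$q\le-\log\Phi_r(M')-r'\log M+h\log\frac{M}{R^6h}+2\log(r+2)+O(1).$$

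**Proof.** *Correctness of Step 1.* Consider iteration $i$, with $I$ independent, and put $\gamma=\Phi_{i-1}(M)/\Phi_{i-1}(\sigma_{i-1})$. If no vertices remain, no query is made. Otherwise, monotonicity and (2) give
$$\sum_{x>x_{i-1}}d(x)\Phi_i(\sigma(x))\le\sum_{s=\sigma_{i-1}+1}^M\Phi_i(s)\le\Phi_{i-1}(\sigma_{i-1})-\Phi_{i-1}(M).$$
Hence $1-F(\ell)\ge\delta+(1-2\delta)\gamma$.

Let $\xi$ be the least $x$ for which $I\cup\{x_{i-1}+1,\dots,x\}$ contains an edge. If $\xi$ exists, then $J$ always contains $F(\xi)$, so $\xi\in A_i$. Thus $I_i$ is independent, and $I_i\cup A_i$ contains an edge belonging to $\xi$. Different intervals give different edges, so $k\ge r$.

If $\xi$ does not exist, then $J=(1-2^{-j},1]$ after $j$ queries. Step 1 therefore ends, correctly, after at most $\min\{t,\log(1/\gamma)+2\}$ queries.

*Correctness of Steps 2–6.* For a good interval, both $I_i$ and $A_i$ are independent. So a marked cell exists in Step 3, and each rectangle question is one query.

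A pair between $W$ and $I$ is a star pair exactly when its two labels agree. After Step 4, therefore, all edges touching $Z$ are known, and every edge inside $I\cup(W\setminus Z)$ is a star pair. Each unfinished star still has an edge with an end in $B_i\setminus Z$. This justifies the queries of Steps 5 and 6. Every edge belonging to $P$ touches $W$, so all of them are found.

*Cost of Steps 1, 3 and 5.* Put
$$g_i=\log\frac{\Phi_{i-1}(\sigma_{i-1})}{\Phi_i(\sigma_i)}\ \ge\ \log\frac M{R^3},$$
where the inequality follows from (2). We claim that
$$t+\log(a_iL_i)\le g_i+O(\delta).\tag{4}$$
The values $\nu(x)$ for $x\in A_i\setminus\{\min A_i\}$ sum to less than $2^{-t}$. Each of them is at least $(1-2\delta)L_i2^{-g_i}$. This proves (4) when $|A_i|\ge R^{19}$. Otherwise, since $L_i\le3M/\ell$,
$$2^ta_iL_i\le6R^{35}M/\ell\le M/R^3,$$
and (4) holds again. Each $\nu(x)$ is also at least $\delta/\ell$, so
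$$|A_i|\le2R^{-14}\ell,\qquad w:=|W|\le2R^{-13}\ell.\tag{5}$$

Step 3 spends at most $\log(a_iL_i/b_i)+O(\delta)$ queries on a good interval, and $b_i\ge R^{11}/4$. In Step 5 we consequently have $f/b_j=O(\delta)$. So one application of Lemma 2.3.3 there costs at most
$$\log L+\log b_j-\log\lceil b_j/f\rceil+O(\delta).$$
These costs telescope, and Step 5 uses fewer than $\sum\log b_i+1+O(r\delta)$ queries. By (4), the number of queries spent on good intervals in Steps 1, 3 and 5 is less than
$$\sum_{A_i\text{ good}}g_i+1+O(1/R).\tag{6}$$

Each of the other $r'$ intervals costs $t\le g_i-\log M+\log(2R^{19})$ queries. Finally, the sum of all the $g_i$, together with $\log(1/\gamma)$ if the last iteration found no interval, telescopes to $\log(\Phi_0(0)/\Phi_r(M'))\le-\log\Phi_r(M')$.

*Cost of the other steps.* Let $h_1$ count the edges in $W$, let $h_2$ count the edges between $W$ and $I$ that are not star pairs, and let $h_3$ count the secondary edges that are star pairs. Then $h=h_1+h_2+h_3$, $r'\le h_1$ and $h_3\le w$. Put $\kappa=8(1+\log\ell)$ and $H=2\lceil\log(r+2)\rceil$.

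Suppose that Step 4 adds $z$ vertices to $Z$, and that the $h_2$ edges have $z'$ distinct ends in $W$. Then $z\le z'\le\min(h_2,w)$ and $|Z|\le h_1+h_2$. By Lemma 2.3.1 and (1), Step 4 costs at most
$$H+z\log\frac{\kappa Hw}{z}+2|Z|+h_2\log\frac{\kappa z'|I|}{h_2}.$$
The second term is at most $h_2\log(\kappa Hw/z')$ if $h_2>0$, and is zero otherwise. Using Lemma 2.3.2 for Step 2 and Lemma 2.3.1 for Step 6, we obtain the following table.

| Steps | Upper bound on the number of queries |
|---|---|
| 1, 3, 5 | $-\log\Phi_r(M')-r'\log M+h_1\log(2R^{19})+O(1)$ |
| 2 | $1+h_1\log(4\kappa^2w^2/h_1)$ |
| 4 | $H+2h_1+h_2\log(4\kappa^2Hw\lvert I\rvert/h_2)$ |
| 6 | $1+h_3\log(\kappa w/h_3)$ |

The terms involving $h_j$ add up to $h_j\log(E_j/h_j)$, where
$$E_1=32\kappa^2R^{19}w^2,\qquad E_2=4\kappa^2Hw|I|,\qquad E_3=\kappa w.$$
We have $\kappa,H=O(\log R)$, $|I|\le3M/\ell$ and $\ell\le M$. Also, $h_1>0$ only for a clique host, where $\ell^2\le3M$. By (5), each $E_j$ with $h_j>0$ is $O(MR^{-7}\log^2R)$, and hence at most $M/(3R^6)$. Now (1) completes the proof. □

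The next lemma has a form that can be summed over sweeps. Its parameters $p$ and $\beta$ occur only in the analysis, so we may choose them separately for each sweep.

**Lemma 3.2.2.** *With the choice (3), every sweep of area $M\ge1$ satisfies, for all real $p\ge1/M$ and $\beta\ge0$,*
$$q+\beta h\le k\log\frac1p+pM'\log e+O\!\left(\log(k+2)+\log(2pM)+2^\beta pM^{39/40}\right).$$

**Proof.** If $\ell<\ell_0$, then $q,k=O(1)$ and $k\log(1/p)\ge-k\log(pM)$, so the claim holds.

Otherwise keep only the term $\lambda=\min(R^3,\lceil pM\rceil)$ in (3). Since $\lambda\le pM+1$ and $\lambda^2\le M$,
$$-\log\Phi_r(M')\le r\log\frac M\lambda+pM'\log e+O(\log(2pM)).$$
Either $\lambda\ge pM$ or $\lambda=R^3$. In both cases $r\log(M/\lambda)\le r\log(1/p)+pM/R^2$. Further, $-r'\log M\le-r'\log(1/p)$, and
$$h\log\frac M{R^6h}+\beta h=h\log\frac1p+h\log\frac{2^\beta pM}{R^6h}\le h\log\frac1p+\frac{2^\beta pM}{R^6}.$$
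Insert these bounds in Lemma 3.2.1, and use $k=r-r'+h$, $r\le k$ and $R^{-2}=O(M^{-1/40})$. □

#### 3.2.2. Query complexity

In LEARN $(V)$ every pair is settled by exactly one sweep, so the algorithm is correct. Indexing the sweeps by $\alpha$, we have
$$\sum_\alpha k_\alpha=m,\qquad\sum_\alpha M'_\alpha=N.\tag{7}$$

Call a sweep *empty* if $k_\alpha=0$. This happens only when its host has no edge. By Lemma 3.2.2 with $p=1/M$, an empty sweep costs at most an absolute constant $c_0\ge1$.

Call a sweep *full* if $P\ne X$. A full sweep has found $R$ intervals, so
$$k_\alpha\ge M_\alpha^{1/80}/2.\tag{8}$$
Its at most two *children* are the first sweeps of the recursive calls on the remainder. The *root* is the sweep of $V$. Every other sweep is a child of a full sweep or the first sweep of a block.

The call LEARN $(V)$ has *depth* 0, and each recursive call of LEARN increases the depth by one. A join, block or sweep has the depth of the innermost call of LEARN containing it. Write $j_\alpha$ for the depth of sweep $\alpha$.

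We first pay for the empty sweeps.

**Lemma 3.2.3.** *There is an absolute constant $c$ such that, for $m\ge1$, the total number of queries is at most*
$$\sum_{\alpha\text{ nonempty}}\hat q_\alpha,\qquad\text{where}\quad\hat q_\alpha=q_\alpha+(c+j_\alpha/8)(1+h_\alpha).$$

**Proof.** Consider a join whose inputs have $\chi_1,\chi_2$ colours and whose output has $\chi$ colours. Suppose that it makes $\mu$ merges and that $b$ of its blocks contain an edge. Maximality gives $b\ge(\chi_1-\mu)(\chi_2-\mu)$, and (F3) gives $\chi\le\chi_1+\chi_2-\mu$. Hence, for any $0<\eta\le1$,
$$\chi^2+\mu^2\le\chi_1^2+\chi_2^2+2b,\tag{9}$$
$$\chi_1\chi_2\le b+\mu(\chi_1+\chi_2)\le b+\frac{\mu^2}{2\eta}+\eta(\chi_1^2+\chi_2^2).\tag{10}$$

Give weight 2 to every block containing an edge. Give every clique sweep a weight equal to the square of the number of colours of its prefix $P$.

Apply (9) inductively along the joins. It shows that, for each colouring produced, $\chi^2$ is at most the total weight of the blocks and clique sweeps used to build it. It also shows that the sum of $\mu^2$ over all joins is at most the total weight. An object of depth $j$ contributes to an input of at most $2(j+1)$ joins. Summing (10), we find that the number of blocks is at most
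$$\sum\omega\cdot\big(1/\eta+2\eta(j+1)\big),$$
where the sum is over all weighted objects, with weight $\omega$ and depth $j$.

In a clique sweep with $\ell\ge\ell_0$, all of $I$ receives colour 1. The other classes lie in $W$, so (F1) gives $\binom{\chi-1}2\le h_\alpha$. Thus every clique sweep has weight $O(1+h_\alpha)$.

Transfer the weight of each block to its first sweep, and the weight of each empty clique sweep to its parent. All weight now rests on nonempty sweeps. Sweep $\alpha$ holds weight at most $c_1(1+h_\alpha)$, for an absolute constant $c_1\ge1$, and this weight comes from depth at most $j_\alpha+1$.

The number of empty sweeps is at most the number of blocks plus twice the number of nonempty sweeps. Their total cost is therefore at most
$$c_0\sum_{\alpha\text{ nonempty}}\Big(2+c_1(1+h_\alpha)\big(1/\eta+2\eta(j_\alpha+2)\big)\Big).$$
Take $\eta=1/(16c_0c_1)$. □

The sets treated by LEARN at depth $j$ are disjoint and have size at most $n/2^j$. Together they contain at most $2^{-j}N$ pairs. A pair lies in at most one clique host of depth $j$. The bipartite hosts containing it form a chain in which each area is at most half the previous one. Consequently, for every $u>0$,
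$$\sum_{\alpha:\ j_\alpha=j,\ u<M_\alpha\le2u}M_\alpha\le2^{1-j}N.\tag{11}$$

For $m\ge1$, put $p=m/N$ and $T=p^{-321/320}$. Call a sweep other than the root *small* if its area is at most $T$, and *large* otherwise. The recolouring in JOIN ensures that small sweeps cover few pairs.

**Lemma 3.2.4.** *The total area $S_j$ of the small sweeps of depth $j$ satisfies*
$$S_j=O\big(2^{-j/3}Np^{1/320}\log(2/p)\big).$$

**Proof.** We may assume that the root is full, as otherwise there is no other sweep. Then (8) gives $m\ge N^{1/80}/2\ge p^{-1/80}/2$.

Summing (11) over dyadic ranges gives $S_j=O(2^{-j}N\log(2/p))$. We show that also
$$S_j=O(2^jNp^{3/320}).\tag{12}$$
The lemma then follows from $\min(a,b)\le a^{2/3}b^{1/3}$.

By (8), a small child of a full sweep $\alpha$ has area at most $2k_\alpha T^{79/80}$. All small children together therefore have area at most $4mT^{79/80}\le4Np^{3/320}$.

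It remains to consider blocks of area at most $T$. Put $D=\lceil\sqrt m\,p^{1/4}\rceil$. There are at most $2^{j+1}$ joins of depth $j$, and each has at most $D^2$ blocks in which both colours are at most $D$. The small ones among these blocks have total area at most
$$2^{j+1}D^2T=O\big(2^jNp^{-1/320}(1/m+p^{1/2})\big)=O(2^jNp^{3/320}).$$
Each edge lies within an input of at most two joins of depth $j$. By (F2), the blocks of depth $j$ with a colour greater than $D$ have total area at most $2nm/D=O(Np^{1/4})$. This proves (12). □

**Theorem 3.2.5.** *Without knowing $m$, LEARN $(V)$ learns every graph with $n$ vertices and $m$ edges in time polynomial in $n$, using at most*
$$\log\binom Nm+O\!\left(m(m/N)^{1/400}+\log(m+2)\right)$$
*edge-detecting queries.*

**Proof.** There are $O(n^2)$ sweeps, since each sweep of positive area settles a pair. All numbers used are rationals of polynomial length. So the running time is polynomial.

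If $m=0$, there is only one empty sweep. Let $m\ge1$. For each nonempty sweep write
$$\hat q_\alpha=k_\alpha\log(1/p)+pM'_\alpha\log e+\epsilon_\alpha .$$
By (7) and Lemma 3.2.3, the number of queries is at most $m\log(eN/m)+\sum\epsilon_\alpha$. We bound the errors $\epsilon_\alpha$ from above in three groups.

*The root.* Lemma 3.2.2 with $\beta=c$ bounds its error by $O(\log(m+2)+mN^{-1/40})$. Here $N^{-1/40}\le p^{1/40}$.

*Large sweeps.* Here $p\ge1/M_\alpha$. Lemma 3.2.2 with $\beta=c+j_\alpha/8$ gives
$$\epsilon_\alpha\le O\big(2^{j_\alpha/8}(\log M_\alpha+pM_\alpha^{39/40})\big).$$
Apply (11) with $u=2^iT$. These errors sum to at most
$$O\Big(N\sum_{j,i\ge0}2^{-7j/8}\Big(\frac{\log(2^{i+1}T)}{2^iT}+\frac p{(2^iT)^{1/40}}\Big)\Big)=O\big(mp^{1/320}\log(2/p)\big).$$

*Small sweeps.* Apply Lemma 3.2.2 with $\beta=0$ and with
$$p_\alpha=\max\big(1/M_\alpha,\ 2^{c_2+j_\alpha/4}p\big)$$
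in place of $p$. The constant $c_2$ is chosen below. Since $k_\alpha\ge1$, there is an absolute constant $c_3$, independent of $c_2$, such that
$$q_\alpha\le k_\alpha\Big(\log\frac1p-c_2-\frac{j_\alpha}4\Big)+c_3k_\alpha+c_3\,2^{c_2+j_\alpha/4}pM_\alpha .$$
Also $\hat q_\alpha-q_\alpha\le(2c+j_\alpha/4)k_\alpha$, because $1+h_\alpha\le2k_\alpha$. Taking $c_2=2c+c_3$ gives $\epsilon_\alpha\le O(2^{j_\alpha/4}pM_\alpha)$. By Lemma 3.2.4, these errors sum to at most
$$O\Big(p\sum_{j\ge0}2^{j/4}S_j\Big)=O\big(mp^{1/320}\log(2/p)\big).$$

Finally, $p^{1/320}\log(2/p)=O(p^{1/400})$, and
$$m\log(eN/m)\le\log\binom Nm+O(mp+\log(m+2)).$$
For $m\le N/2$ the last inequality follows from $\binom Nm\ge(N-m)^m/m!$ and Stirling's formula. For $m>N/2$ its left side is $O(mp)$. □

For $m\le N^{1/401}$ the excess in Theorem 3.2.5 is $O(\log(m+2))$. By Theorem 2.2.1, this order is best possible when $m$ is unknown.

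#### 3.2.3. A known number of edges

**Theorem 3.2.6.** *Let $n$ be sufficiently large and let $1\le m\le n^{1/40}$ be known. Then the hidden graph can be learned with at most*
$$\Big\lceil\log\binom Nm+O(n^{-1/40})\Big\rceil$$
*queries. In particular, the optimal number of queries is $\lceil\log\binom Nm\rceil$ or $\lceil\log\binom Nm\rceil+1$.*

**Proof.** Run Step 1 on the clique host $V$ with quota $\rho=m\le R$. Put $N_+=(1+\delta)N$ and use
$$\Phi_i(s)=\frac{m!}{(m-i)!}\cdot\frac{(N_+-s)^{m-i}}{N_+^m}.$$
Clearly $\Phi_0(0)=1$. The second condition of (2) follows from $(y+1)^a-y^a\ge ay^{a-1}$, and the third from $m/(\delta N)\le R^3/N$. Put
$$\Lambda=\log\frac{N_+^m}{m!}=\log\binom Nm+O(1/R).$$
It suffices to use fewer than $\Lambda+1+O(1/R)$ queries, because an integer less than $x+1$ is at most $\lceil x\rceil$.

*Case 1: $r<m$.* Then $P=V$, and we complete the sweep unchanged. We have $h=m-r+r'\ge1$ and
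$$-\log\Phi_r(N)\le\Lambda+(m-r)\log(R^3/N).$$
Lemma 3.2.1 gives $q\le\Lambda-3h\log R+2\log R+O(1)<\Lambda$.

*Case 2: $r=m$.* Each $I_i\cup A_i$ contains an edge that meets $A_i$ and no other interval. These $m$ edges are all the edges of $G$, so each $I_i\cup A_i$ contains exactly one. We omit Steps 2, 4 and 6. We still have to decide whether the edge lies inside $A_i$, and we do this as part of the search in $I_i$.

Replace $L_i$ by $\max(L_i,R^5)$. Inequality (4) remains true, since $2^ta_iR^5\le2R^{21}n\le N/R^3$. Let $s=\lceil2\log R\rceil$ and
$$n_j=\Big\lceil\frac{2^{-j}L_i}{1-2^{-s}}\Big\rceil\qquad(1\le j\le s).$$
Then $\sum n_j\ge L_i$. Since $2^{-j}L_i\ge R^3/2$, we also have
$$j+\log n_j\le\log L_i+O(\delta).\tag{13}$$
Partition $I_i$ into possibly empty sets $D_1,\dots,D_s$ with $|D_j|\le n_j$. For $j=1,\dots,s$, query $A_i\cup D_{j+1}\cup\dots\cup D_s$, stopping at the first answer 0.

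Suppose that the first 0 occurs at $j$. Then $A_i$ is good and its edge goes to $D_j$. Perform Step 3 with $D_j,n_j$ in place of $I_i,L_i$. By (13), these $j$ queries and Step 3 together cost at most $\log(a_iL_i/b_i)+O(\delta)$, as before.

If every answer is 1, the last one shows that the edge lies inside $A_i$. Two binary searches find it, the first for its larger end and the second for its other end. By (5), the whole cost of this interval is at most
$$t+s+2\lceil\log|A_i|\rceil\le\log(64R^{-10}n^2)\le\log(N/R^3)\le g_i.$$

Now run Step 5 on the stars, with $Z=\emptyset$. Its queries are valid because all edges inside $I\cup\bigcup B_i$ are star pairs. Estimate (6) applies to the good intervals. The total is therefore less than
$$\sum_{i=1}^m g_i+1+O(1/R)=\Lambda+1+O(1/R).\qquad\square$$

## Concluding remarks

We have shown that a hidden graph can be learned with $\log\binom Nm+o(m)$ queries whenever $m\to\infty$ and $m=o(n^2)$, even if $m$ is unknown. Some restriction on the density is necessary: an algorithm that is not told $m$ must query every pair of a complete graph [12], although $\log\binom NN=0$. Our results are asymptotic. The constants are large, and we have not optimized the exponents. Three questions remain.

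1. Is the optimum for known $m$ equal to $\log\binom Nm+O(1)$ for all $m\le n^{2-\varepsilon}$?
2. Does the excess per edge also vanish when the edges are hidden in an arbitrary given graph, as in [7, 10]?
3. How few rounds allow an excess of $o(m)$?
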